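\documentclass[a4paper,twoside]{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{theorem}
\usepackage[english]{babel}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{definition}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
{\theorembodyfont{\upshape}
\newtheorem{rem}[theo]{Remark}}

\def\demo{\noindent \textsc{Proof} \\}
\def\findem{\hfill$\square$\vskip 13pt}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\CC{\mathbb{C}}
\def\TT{\mathbb{T}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\HH{\mathcal{H}}
\def\W{\mathcal{W}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Limits of values in optimal stopping for Gaussian processes with stationary increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

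\noindent
\textbf{Abstract:} Let $(X^n)_n$ be real centred Gaussian processes with stationary increments, in continuous time or on grids of vanishing mesh, which converge in law to a continuous process $X$. With no assumption on the filtrations, we find all the possible limits of the values in optimal stopping, for bounded continuous rewards and a finite horizon. They are exactly the values of an observer who knows at time $t$ the path of $X$ on $[-\ell(t),t+\ell(t)]$, where $\ell$ is a deterministic nondecreasing function with values in $[0,\infty]$. If $X$ is not determined by its path on a bounded interval, it follows that all the values converge to those of $X$ if and only if, for each pair of times $t<u$ before the horizon, the error in predicting $X^n_u$ at time $t$ has a positive lower limit. For partial sums of a stationary Gaussian sequence attracted to fractional Brownian motion, $\ell$ is computed from the efficiency of the sample mean.

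\section{Introduction}

Fix a horizon $T>0$, and call \emph{reward} a bounded continuous function $\gamma:[0,T]\times\R\to\R$. For a right-continuous real process $X$ with natural filtration $\F_t=\sigma(X_s,\ 0\le s\le t)$, the value in optimal stopping is
$$\Gamma(\gamma)=\sup_{\tau\le T}\E[\gamma(\tau,X_\tau)],$$
where $\tau$ runs over the $\F$ stopping times. Suppose that processes $X^n$, with natural filtrations $\F^n$ and values $\Gamma_n(\gamma)$, converge in law to $X$. Does $\Gamma_n(\gamma)$ tend to $\Gamma(\gamma)$? When it does not, what can the limit be?

Under conditions on the jumps, \citet{Aldous} and \citet{LP} deduced the convergence of the values from forms of extended convergence. \citet{Toldo} and \citet{CT} assume instead convergence in probability, together with either the inclusion $\F^n\subset\F$ or the convergence of filtrations of \citet{CMS}. For continuous $X$, \citet{BBPSZ} proved that convergence of the values for all path-dependent rewards is equivalent to convergence in the adapted weak topology. Their compactness theorem, which goes back to \citet{Hoover}, also shows that along subsequences the values converge to those of $X$ in some larger filtration. These results turn our questions into questions about filtrations, which remain to be answered in each model. In the applications of \citet{Toldo}, this is done for discretizations of $X$ and for random walks with independent steps.

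We answer both questions for real centred Gaussian processes with stationary increments and a continuous limit. We need no mixing, Markov, semimartingale or self-similarity assumption. The limiting filtration turns out to be rigid: at time $t$, the path of $X$ is known exactly on a deterministic window $[-\ell(t),t+\ell(t)]$, and nothing else is known about it. In particular, noisy information on the future cannot survive in the limit. Conversely, every nondecreasing $\ell$ occurs, for every $X$. To prove that the values converge to those of $X$, it is therefore enough to bound some prediction errors from below.

Nontrivial windows already appear in Donsker's theorem. The normalized partial sums of the stationary Gaussian sequence with covariances $\sin(k\pi/3)/k$ converge to a Brownian motion $B$. We shall see that their values converge to those of an observer who, at time $t$, sees $B$ up to time $3t/2$. Stopping problems with a constant foresight were studied for their own sake by \citet{BZ} and \citet{ERZ}.

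The main idea is to study the Laplace transform of the shifts of a predictor. It consists of two holomorphic functions, one in each half-plane, and a nonzero prediction error allows us to build from them an entire function which must vanish. The underlying identity comes from Krein's prediction theory \citep{DM} and from the proof of the ordering theorem of \citet{dB}. In spectral terms, the existence of $\ell$ is akin to the continuity theorems for strings \citep{Kasahara} and for chains of de Branges spaces \citep{ELW}, with $\ell$ measuring a jump of exponential type. We give a direct proof, which covers discrete and continuous time together.

The results are stated in Section \ref{statement}. We construct $\ell$ in Section \ref{existence} and pass to the values in Section \ref{values}. Section \ref{information} gives a way to compute $\ell$, and Section \ref{converse} shows that every $\ell$ occurs. Section \ref{appl} contains applications to partial sums and to financial models.

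Throughout, $\tau$ is a stopping time of a filtration $\G$ if $\{\tau<t\}\in\G_t$ for all $t>0$. We write $\|\cdot\|$ for the $L^2$ norm and $\langle f,g\rangle=\E[fg]$. The conditional variances which occur are Gaussian ones, hence constants. The letter $C$ denotes constants which do not depend on $n$.

\section{Statement of the results on the limits of the optimal values}
\label{statement}

\begin{definition}
A Gaussian model is a real centred Gaussian process $(Y_s)_{s\in\R}$, with $Y_0=0$, of one of the following two kinds. \\
- It has mesh $0$ if it has continuous paths and stationary increments. Its grid is then $\R$. \\
- It has mesh $h>0$ if it is constant on each interval $[kh,(k+1)h)$ and the jumps $(Y_{kh}-Y_{(k-1)h})_{k\in\Z}$ form a stationary sequence. Its grid is then $h\Z$.
\end{definition}

Our only standing hypothesis is the following.

\medskip
\noindent\textbf{(A)} \emph{$X$ is a Gaussian model of mesh $0$, the $X^n$ are Gaussian models of meshes $h_n\ge0$ with $h_n\to0$, and $X^n\to X$ in law for uniform convergence on compact intervals.}
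\medskip

Only nonnegative times are observed: $\F^n_t=\sigma(X^n_s,\ 0\le s\le t)$. For a nondecreasing function $\ell:(0,\infty)\to[0,\infty]$, we put
$$\G^\ell_t=\sigma\big(X_s,\ -\ell(t)\le s\le t+\ell(t)\big),\qquad t>0,$$
and we denote by $\Gamma^\ell(\gamma)$ the supremum of $\E[\gamma(\tau,X_\tau)]$ over the $\G^\ell$ stopping times bounded by $T$. Thus $\Gamma^0=\Gamma$, while $\Gamma^\infty(\gamma)=\E[\max_{t\le T}\gamma(t,X_t)]$.

\begin{definition}
We say that $(X^n)_n$ has look-ahead $\ell$ if, for almost every $t>0$,
\begin{equation}
\label{la}
\Var(X^n_s\,|\,\F^n_t)\longrightarrow\Var(X_s\,|\,\G^\ell_t)\quad\text{for every }s\in\R.
\end{equation}
\end{definition}

\begin{theo}
\label{main}
a) Under (A), every subsequence of $(X^n)_n$ has a further subsequence which has a look-ahead. \\
b) Under (A), if $(X^n)_n$ has look-ahead $\ell$, then $\Gamma_n(\gamma)\to\Gamma^\ell(\gamma)$ for every reward $\gamma$. \\
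c) For every Gaussian model $X$ of mesh $0$ and every nondecreasing $\ell:(0,\infty)\to[0,\infty]$, there is a sequence $(X^n)_n$ which satisfies (A) and has look-ahead $\ell$.
\end{theo}

Let $T_X\in[0,\infty]$ be the infimum of the $t>0$ such that $\Var(X_s|\F_t)=0$ for all $s\in\R$. It is infinite for Brownian motion and fractional Brownian motion.

\begin{theo}
\label{crit}
Under (A), the following conditions are equivalent: \\
i) $\Gamma_n(\gamma)\to\Gamma(\gamma)$ for every reward $\gamma$; \\
ii) $\liminf_n\Var(X^n_u\,|\,\F^n_t)>0$ whenever $0<t<u<T\wedge T_X$; \\
iii) for almost every $t\in(0,T)$ and every $s\in\R$, $\Var(X^n_s\,|\,\F^n_t)\to\Var(X_s\,|\,\F_t)$. \\
If the convergence in (A) holds in probability, they are also equivalent to: \\
iv) for almost every $t\in(0,T)$ and every integrable $\sigma(X)$-measurable $Z$, $\E[Z|\F^n_t]\to\E[Z|\F_t]$ in $L^1$.
\end{theo}

\begin{rem}
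It matters that the processes are real valued. Let $B$ and $B'$ be independent Brownian motions, and let $X^n_s=(B_s,(B_{s+1}-B_1+B'_s)/n)$. This process is Gaussian, has stationary increments and tends to $(B,0)$. But $\Var(B_u|\F^n_t)=(u-t)/2$ for $1\le t<u\le t+1$, so noisy information on the future survives.
\end{rem}

\section{Proof of the existence of a look-ahead}
\label{existence}

\subsection{Gaussian spaces}

Apart from iv), our statements depend only on the laws of the processes. By Skorokhod's representation theorem, we may suppose that the convergence in (A) holds in probability. The pair $(X^n,X)$ need not be Gaussian. We also suppose that $h_n\le1$. A sequence of Gaussian variables which converges in probability converges in $L^2$. With stationarity, this gives
\begin{equation}
\label{L2}
\|X^n_{s_n}-X_s\|\to0\ \text{ if }s_n\to s,\qquad\quad\|X^n_s\|\le C(1+|s|).
\end{equation}

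Let $\HH^n$ and $\HH$ be the closed subspaces of $L^2$ spanned by $X^n$ and by $X$. Let $\HH^n_t$ be the closed span of the $X^n_s$, $0\le s\le t$, and let $P^n_t$ be the orthogonal projection of $L^2$ onto it. We put
$$d_n(t,s)=\dist(X^n_s,\HH^n_t)=\Var(X^n_s|\F^n_t)^{1/2}.$$
Let $\HH[a,b]$ be the closed span of the increments of $X$ inside $[a,b]$. We write $\W_{t,l}=\HH[-l,t+l]$ and $\W_{t,\infty}=\HH$, and $\Pi_{t,l}$ for the projection onto $\W_{t,l}$.

Let $\TT_n$ be the grid of $X^n$, and $\lfloor s\rfloor_n$ the largest point of $\TT_n$ not exceeding $s$. The formula $\theta_uX_s=X_{s+u}-X_u$ defines a strongly continuous unitary group on $\HH$. We define $\theta^n_u$ on $\HH^n$ in the same way, for $u\in\TT_n$. By (\ref{L2}) and the density of finite linear combinations, every $q\in\HH$ is a limit of elements $q_n\in\HH^n$, and then
\begin{equation}
\label{shift}
\theta^n_{u_n}q_n\to\theta_uq\quad\text{if }u_n\in\TT_n\text{ and }u_n\to u.
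\end{equation}
For $b\in\TT_n$, the process $(X^n_b-X^n_{b-v})_{v\in\TT_n}$ has the same covariance as $(X^n_v)_{v\in\TT_n}$. With $b=\lfloor t\rfloor_n$, this gives $d_n(t,-v)=d_n(t,b+v)$ for $v\in\TT_n$. Hence
\begin{equation}
\label{refl}
d_n(t,-s)-d_n(t,t+s)\to0\quad\text{for all }t,s>0.
\end{equation}

A length $a>0$ is called \emph{regular} if $\HH[0,a]=\bigcap_{\varepsilon>0}\HH[-\varepsilon,a+\varepsilon]$. The spaces $\HH[-a/2,a/2]$ increase with $a$ and $\HH$ is separable, so all but countably many lengths are regular. Since $X$ is continuous in $L^2$, the map $l\mapsto\Pi_{t,l}$ is strongly continuous at $l=\infty$ and at every $l$ such that $t+2l$ is regular.

\begin{lemme}
\label{proj}
Fix $t>0$ and $l\in[0,\infty]$. Then $d_n(t,s)\to\dist(X_s,\W_{t,l})$ for all $s$ if and only if $P^n_tg\to\Pi_{t,l}g$ for all $g\in\HH$.
\end{lemme}

\demo
The second property implies the first by (\ref{L2}). Assume the first. Then $P^n_tX_s\to X_s$ for $-l\le s\le t+l$, so $P^n_tg\to g$ on $\W_{t,l}$. For any $s$, let $q=X_s-\Pi_{t,l}X_s$. We have $\|q-P^n_tq\|=d_n(t,s)+o(1)\to\|q\|$, so $P^n_tq\to0$. Thus $P^n_tX_s\to\Pi_{t,l}X_s$, and we conclude by density.
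\findem

\begin{lemme}
\label{determ}
If $a\le0\le b<u$ and $X_u\in\HH[a,b]$, then $T_X\le u-a$.
\end{lemme}

\demo
Put $s=u-b$. Shifting gives $X_{v+s}-X_v\in\HH[v-b+a,v]$ for every $v$. By induction on $k$, $\HH[a,u+ks]=\HH[a,u]$ for all $k\ge1$. Reversing time about the midpoint of $[a,u]$ gives $\HH[a-ks,u]=\HH[a,u]$. Hence $\HH[a,u]=\HH$, and so $\HH[0,u-a]=\HH$.
\findem

\subsection{A lemma on entire functions}

We write $z=x+iy$.

\begin{lemme}
\label{growth}
Let $A_n$ and $N_n$ be holomorphic on $\CC\setminus\R$ and bounded in modulus by $C(1+|y|^{-4})$. Suppose that $\inf_n|A_n(z_\pm)|>0$ at two points $z_\pm$ with imaginary parts $\pm2$. If $G_n$ is entire and $G_nA_n=N_n$ on $\CC\setminus\R$, then
$$\log|G_n(z)|\le C(1+|z|)^4\quad\text{for all }n\text{ and all }z\in\CC.$$
\end{lemme}

\demo
For $0<\eta\le1$, let $M_\eta=1+C(1+\eta^{-4})$. On $\{y\ge\eta\}$, the function $v=\log(M_\eta/|A_n|)$ is superharmonic and satisfies $v\ge\log^-|A_n|\ge0$. Moreover $v(z_+)\le C(1+|\log\eta|)$. Since $v$ dominates the Poisson integral of its boundary values,
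$$\int_\R\frac{\log^-|A_n(x+i\eta)|}{1+x^2}\,dx\le C(1+|\log\eta|).$$
The right-hand side is integrable over $\eta\in(0,1]$. Now take $\eta=1$, and map $\{y>1\}$ conformally onto the unit disc, sending $z_+$ to $0$. The Jacobian of this map is at least $(1+|z|)^{-4}/C$, and the mean over the disc of the transported function is at most $v(z_+)$. The lower half-plane is treated in the same way. Altogether,
$$\int_\CC\frac{\log^-|A_n(z)|}{(1+|z|)^4}\,dx\,dy\le C.$$
The same bound holds with $\log^+|N_n|$ in place of $\log^-|A_n|$, hence with $\log^+|G_n|$. It remains to apply the submean inequality to $\log^+|G_n|$ on the disc of centre $z$ and radius $1$.
\findem

We shall also use the following theorem of \citet{AH}. If $F\not\equiv0$ is bounded and holomorphic on $\{y>0\}$, there is $\nu\in[0,\infty)$ such that
\begin{equation}
\label{AHeq}
|F(z)|\le\|F\|_\infty e^{-\nu y},\qquad\lim_{r\to\infty}\frac{\log|F(re^{i\vartheta})|}{r}=-\nu\sin\vartheta\ \text{ for a.e. }\vartheta\in(0,\pi).
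\end{equation}

\subsection{Application to the proof of Theorem \ref{main} a)}

The next proposition is the heart of the paper. If the value at one time $t+s$ cannot be predicted perfectly, then in the limit all the information comes from the window $[-s,t+s]$, enlarged arbitrarily little.

\begin{prop}
\label{key}
Let $t>0$ and $0<s<l<\infty$, and suppose that $\liminf_nd_n(t,t+s)>0$. Then $P^n_tq\to0$ for every $q\in\HH$ orthogonal to $\W_{t,l}$.
\end{prop}

\demo
It suffices to prove the convergence along a subsequence of any given subsequence. Choose a finite linear combination $f_n$ of the $X^n_v$, $v\in\TT_n\cap[0,t]$, with $\|f_n-P^n_tq\|\le1/n$. Then $\langle f_n,q\rangle=\|P^n_tq\|^2+o(1)$.

\medskip
\noindent\emph{Step 1: an identity.} Let $m_n$ be Lebesgue measure if $h_n=0$, and $h_n$ times the counting measure of $\TT_n$ otherwise. For $z\notin\R$, put
$$k_z(u)=e^{-izu}1_{u\le0}\ \text{ if }y>0,\qquad k_z(u)=-e^{-izu}1_{u>0}\ \text{ if }y<0,$$
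and define, in complex $L^2$,
$$L_n(z)=\int k_z(u)X^n_u\,m_n(du),\qquad R_n(z)=\int k_z(u)\,\theta^n_uf_n\,m_n(du).$$
These functions are holomorphic on $\CC\setminus\R$. By (\ref{L2}),
\begin{equation}
\label{LR}
\|L_n(z)\|+\|R_n(z)\|\le C(1+|y|^{-2}).
\end{equation}
For $v\ge0$, we have $k_z(u-v)=e^{izv}k_z(u)+e^{iz(v-u)}1_{0<u\le v}$ in both half-planes. Hence, for $v\in\TT_n\cap[0,t]$,
$$\int k_z(u)\,\theta^n_uX^n_v\,m_n(du)=(e^{izv}-1)L_n(z)+\int_{(0,v]}e^{iz(v-u)}X^n_u\,m_n(du).$$
By linearity,
\begin{equation}
\label{ident}
R_n(z)=F_n(z)L_n(z)+E_n(z),\qquad z\notin\R,
\end{equation}
where $F_n$ is a scalar function and $E_n$ is an entire function with values in the complexification of $\HH^n_t$.

Consider the prediction errors $p_n^-=X^n_{-s}-P^n_tX^n_{-s}$ and $p_n^+=X^n_{t+s}-P^n_tX^n_{t+s}$. We let $p_n$ stand for $p_n^-$ when $y>0$, and for $p_n^+$ when $y<0$. Put
$$A_n=\langle L_n,p_n\rangle,\quad A_n^*=\langle L_n,q\rangle,\quad D_n=\langle R_n,p_n\rangle,\quad D_n^*=\langle R_n,q\rangle,$$
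and let $G_n=\langle E_n,q\rangle$, which is entire. As $p_n\perp\HH^n_t$, (\ref{ident}) gives $D_n=F_nA_n$ and $D^*_n=F_nA^*_n+G_n$. Eliminating $F_n$, we obtain
\begin{equation}
\label{elim}
G_nA_n=D_n^*A_n-D_nA_n^*\quad\text{on }\CC\setminus\R.
\end{equation}

\noindent\emph{Step 2: passage to the limit.} Along a subsequence, $f_n\to f$ and $p_n^\pm\to p^\pm$ weakly in $L^2$. By (\ref{LR}) and Montel's theorem, we may also suppose that $D_n\to D$ locally uniformly on $\CC\setminus\R$, with $D$ bounded on $\{|y|\ge1\}$. Let $b(u)=\langle f,\theta_{-u}q\rangle$, a bounded continuous function. By (\ref{shift}), $\langle\theta^n_{u_n}f_n,q\rangle\to b(u)$ when $u_n\to u$. Together with (\ref{L2}) and dominated convergence, this shows that $A_n$, $A^*_n$ and $D^*_n$ converge pointwise to
$$A(z)=\int k_z(u)\langle X_u,p\rangle\,du,\qquad A^*(z)=\int k_z(u)\langle X_u,q\rangle\,du,$$
$$D^*(z)=\int k_z(u)b(u)\,du.$$
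Here again $p=p^-$ for $y>0$ and $p=p^+$ for $y<0$. By the hypothesis and (\ref{refl}),
\begin{equation}
\label{nonzero}
\langle X_{-s},p^-\rangle=\lim_nd_n(t,-s)^2>0,\qquad\langle X_{t+s},p^+\rangle=\lim_nd_n(t,t+s)^2>0.
\end{equation}
So $A$ vanishes identically in neither half-plane. By (\ref{LR}) and (\ref{elim}), Lemma \ref{growth} applies for large $n$. Along a further subsequence, $G_n$ converges to an entire function $G$ of order at most $4$, and
\begin{equation}
\label{lim}
G=D^*-DA^*/A\quad\text{on }\CC\setminus\R.
\end{equation}

\noindent\emph{Step 3: $G$ vanishes.} Apply (\ref{AHeq}) to
$$A(z+i)=\int_0^\infty e^{izv}e^{-v}\langle X_{-v},p^-\rangle\,dv,\qquad y>0.$$
By the Paley--Wiener theorem, the bound in (\ref{AHeq}) forces the continuous function $\langle X_{-v},p^-\rangle$ to vanish for $0\le v<\nu$. So $\nu\le s$, by (\ref{nonzero}). On the other hand, $\langle X_u,q\rangle=0$ for $-l\le u\le t+l$, so that $|A^*(z+i)|\le Ce^{-ly}$. Since $l>s$, the quotient $A^*/A$ decays exponentially along almost every ray from $i$ in $\{y>1\}$. The same argument, with $t+s$ and $t+l$ in place of $s$ and $l$, applies to almost every ray from $-i$ in $\{y<-1\}$.

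As $|D^*(z)|\le C/|y|$, (\ref{lim}) shows that $G$ tends to $0$ along all these rays. Finitely many of them, with the segment $[-i,i]$, cut the plane into regions each of which lies in a sector of opening less than $\pi/4$. By the Phragm\'en--Lindel\"of principle, $G$ is bounded. Hence $G\equiv0$.

By (\ref{lim}) again, $D^*$ decays exponentially along a ray from $i$ in $\{y>1\}$. But $|z|/y$ is bounded on this ray, so along it
$$-izD^*(z)=-iz\int_0^\infty e^{izv}b(-v)\,dv\longrightarrow b(0).$$
Therefore $0=b(0)=\langle f,q\rangle=\lim_n\|P^n_tq\|^2$.
\findem

We can now prove Theorem \ref{main} a). The function $d_n(t,s)$ is nonincreasing in $t$, and $|d_n(t,s)-d_n(t,s')|\le\|X^n_s-X^n_{s'}\|$. Apply Helly's theorem for each rational $s$, then a diagonal extraction and (\ref{L2}). We get a subsequence along which $d_n(t,s)\to d(t,s)$ for all $t>0$ and $s\in\R$, with $d$ continuous in $s$. Define
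$$\ell(t)=\sup\{l\ge0:\ d(t,-s)=0\text{ for all }s\in[0,l]\}.$$
This function is nondecreasing. By (\ref{refl}), $d(t,\cdot)$ vanishes on $[-\ell(t),t+\ell(t)]$, so $P^n_tg\to g$ for $g\in\W_{t,\ell(t)}$.

If $\ell(t)<l<\infty$, there is $s\in(0,l)$ with $d(t,t+s)>0$. By Proposition \ref{key}, $P^n_tq\to0$ for $q\in\HH\ominus\W_{t,l}$. When $t+2\ell(t)$ is regular, the union of these spaces over $l>\ell(t)$ is dense in $\HH\ominus\W_{t,\ell(t)}$. Since $t+2\ell(t)$ is strictly increasing where it is finite, $P^n_t\to\Pi_{t,\ell(t)}$ on $\HH$ for all but countably many $t$. Lemma \ref{proj} gives (\ref{la}).
\findem

\section{Proof of the convergence $\Gamma_n(\gamma)\to\Gamma^\ell(\gamma)$ and of the criterion}
\label{values}

The following proposition contains Theorem \ref{main} b).

\begin{prop}
\label{cvval}
Under (A), if (\ref{la}) holds for almost every $t\in(0,T)$, then $\Gamma_n(\gamma)\to\Gamma^\ell(\gamma)$ for every reward $\gamma$.
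\end{prop}

\demo
Take a subdivision $0=t_0<t_1<\dots<t_k=T$ of mesh at most $\delta$, such that (\ref{la}) holds at $t_1,\dots,t_{k-1}$. Let $U^n=(X^n_{t_1},\dots,X^n_{t_k})$ and $M^n_j=\E[U^n|\F^n_{t_j}]$, and define $U$ and $M_j$ in the same way from $X$ and $\G^\ell$. Then $M^n_j\to M_j$ in $L^2$. This follows from Lemma \ref{proj} for $1\le j<k$, and from $M^n_k=U^n$ for $j=k$.

The $j$-th coordinate of $M^n_j$ is $X^n_{t_j}$. Since $X^n$ is Gaussian, $M^n_{j+1}-M^n_j$ is independent of $\F^n_{t_j}$. So the value of the discrete-time problem with dates $t_1,\dots,t_k$ is $\E[u^n_1(M^n_1)]$, where, for $x\in\R^k$, $u^n_k(x)=\gamma(T,x_k)$ and
$$u^n_j(x)=\max\big\{\gamma(t_j,x_j),\ \E[u^n_{j+1}(x+M^n_{j+1}-M^n_j)]\big\}.$$
The same formulas hold for $X$ and $\G^\ell$, with functions $u_j$. By backward induction and bounded convergence, $u^n_j(x^n)\to u_j(x)$ whenever $x^n\to x$. The discrete-time values therefore converge.

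Rounding a stopping time to the first $t_j$ strictly above it, or to $T$ if there is none, shows that $\Gamma_n(\gamma)$ differs from the discrete-time value by at most
$$\E\Big[\sup_{s,s'\in[0,T],\ |s-s'|\le\delta}|\gamma(s,X^n_s)-\gamma(s',X^n_{s'})|\Big].$$
As $n\to\infty$, this tends to the same expression for $X$. The latter bounds the error for $\Gamma^\ell(\gamma)$ and tends to $0$ with $\delta$.
\findem

In the other direction, a perfect prediction can always be exploited.

\begin{lemme}
\label{detect}
Assume (A), and let $0<t<t'<u<T$. If $\Var(X^n_u|\F^n_t)\to0$ and $\Var(X_u|\G^\ell_{t'})>0$, there is a reward $\gamma$ such that $\liminf_n\Gamma_n(\gamma)>\Gamma^\ell(\gamma)$.
\end{lemme}

\demo
For $\delta<\min(t'-t,u-t')$, let
$$\gamma_\delta(s,x)=2\,(1-|s-t|/\delta)^++(2+\tanh x)(1-|s-u|/\delta)^+.$$
Stop $X^n$ at $t$ if $P^n_tX^n_u<0$, and at $u$ otherwise. This gives
$$\liminf_n\Gamma_n(\gamma_\delta)\ge2+\E[(\tanh X_u)^+].$$
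A $\G^\ell$ stopping time $\tau$ earns at most $2$ on $\{\tau<t'\}\in\G^\ell_{t'}$, and at most $2+\sup_{|s-u|\le\delta}\tanh X_s$ on the complement. Hence
$$\limsup_{\delta\to0}\Gamma^\ell(\gamma_\delta)\le2+\E\big[\E[\tanh X_u|\G^\ell_{t'}]^+\big].$$
Given $\G^\ell_{t'}$, the variable $X_u$ takes both signs with positive probability. So the second bound is strictly smaller than the first, and a small $\delta$ is suitable.
\findem

\noindent\textsc{Proof of Theorem \ref{crit}} \\
i) $\Rightarrow$ ii). Suppose that $\Var(X^n_u|\F^n_t)\to0$ along a subsequence, with $0<t<u<T\wedge T_X$. For $t'\in(t,u)$, Lemma \ref{determ} gives $\Var(X_u|\F_{t'})>0$. Then Lemma \ref{detect}, with $\ell=0$, contradicts i).

ii) $\Rightarrow$ iii). We always have $P^n_tg\to g$ on $\W_{t,0}$, and $\W_{t,0}=\HH$ if $t>T_X$. Let $t<T\wedge T_X$ be regular. By ii), Proposition \ref{key} applies for every $l>0$, so $P^n_t\to0$ on $\HH\ominus\W_{t,0}$. Lemma \ref{proj} gives iii).

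iii) $\Rightarrow$ i). This is Proposition \ref{cvval}.

iii) $\Rightarrow$ iv). Let $U$ be a finite linear combination of values of $X$, and $U^n$ the same combination for $X^n$. By Lemma \ref{proj},
$$\E[e^{iU^n}|\F^n_t]=\exp\big(iP^n_tU^n-\tfrac12\|U^n-P^n_tU^n\|^2\big)\longrightarrow\E[e^{iU}|\F_t]\quad\text{in }L^1.$$
Moreover $e^{iU^n}\to e^{iU}$ in $L^1$, and the $e^{iU}$ span a dense subspace of $L^1(\sigma(X))$.

iv) $\Rightarrow$ iii). With $Z=X_s$, the Gaussian variables $X^n_s-\E[X^n_s|\F^n_t]$ converge in $L^1$ to $X_s-\E[X_s|\F_t]$. So their variances converge.
\findem

\section{The information on the drift}
\label{information}

For a Gaussian model $Y$ with grid $\TT$, let
$$I_Y(t)=\sup\Big\{\Big(\sum_jc_js_j\Big)^2:\ s_j\in\TT\cap[0,t],\ \Big\|\sum_jc_jY_{s_j}\Big\|\le1\Big\},$$
the sums being finite. Then $1/I_Y(t)$ is the infimum of the variances of the linear unbiased estimators of $\beta$ based on $Y_s+\beta s$, $s\in\TT\cap[0,t]$. If $\beta$ is a standard Gaussian variable independent of $Y$, its conditional variance given these observations is $1/(1+I_Y(t))$. This single function of $t$ identifies the look-ahead.

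\begin{prop}
\label{fisher}
Assume (A). Suppose that $I_X$ is finite and strictly increasing, and that $\|X_s\|=o(s)$ as $s\to\infty$. Then $T_X=\infty$. If $(X^n)_n$ has look-ahead $\ell$, then
$$I_{X^n}(t)\longrightarrow I_X(t+2\ell(t))$$
at every continuity point of the right-hand side, where $I_X(\infty)=\infty$.
\end{prop}

\demo
The linear form $X_s\mapsto s$ is continuous on each $\HH[0,t]$, with squared norm $I_X(t)$. So these spaces are all different, and $T_X=\infty$.

Let $\beta$ be a standard Gaussian variable independent of all the processes. The models $\tilde X^n_s=X^n_s+\beta\lfloor s\rfloor_n$ and $\tilde X_s=X_s+\beta s$ satisfy (A), and we mark with a tilde the objects attached to them. From any subsequence, extract one along which $(\tilde X^n)_n$ has a look-ahead $\tilde\ell$. Fix $t$ at which (\ref{la}) holds for both sequences. Since $\beta=\lim_{s\to\infty}\tilde X_s/s$ belongs to $\tilde\HH$ and is invariant under the shifts, Lemma \ref{proj} gives
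\begin{equation}
\label{post}
\frac1{1+I_{X^n}(t)}=\dist(\beta,\tilde\HH^n_t)^2\longrightarrow\dist(\beta,\tilde\W_{t,\tilde\ell(t)})^2=\frac1{1+I_X(t+2\tilde\ell(t))}.
\end{equation}

We claim that $\tilde\ell(t)=\ell(t)$. The orthogonal projection $Q$ onto $\beta^\perp$ sends $\tilde X^n_s$ to $X^n_s$ and $\tilde X_s$ to $X_s$. If $0<s<\tilde\ell(t)$, then $d_n(t,t+s)\le\tilde d_n(t,t+s)\to0$. So $X_{t+s}\in\W_{t,\ell(t)}$, and $s\le\ell(t)$ by Lemma \ref{determ}. Thus $\tilde\ell(t)\le\ell(t)$.

For the reverse inequality we may suppose that $\tilde\ell(t)<\infty$. Then $I_{X^n}(t)$ has a finite limit, by (\ref{post}). For $0<s<\ell(t)$, the variable $X_{t+s}$ is a limit of combinations $\sum_jc^n_jX^n_{s^n_j}$ with $s^n_j\in\TT_n\cap[0,t]$. The numbers $\sum_jc^n_js^n_j$ are bounded, so they tend to some $c$ along a subsequence. Then $X_{t+s}+c\beta\in\tilde\HH$ is a limit of elements of the $\tilde\HH^n_t$, and it lies in $\tilde\W_{t,\tilde\ell(t)}$ by Lemma \ref{proj}. Applying $Q$, we get $X_{t+s}\in\W_{t,\tilde\ell(t)}$, and so $s\le\tilde\ell(t)$. The claim is proved.

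The stated convergence thus holds almost everywhere along the extracted subsequence. By monotonicity in $t$, it holds at the continuity points of the limit. These do not depend on the subsequence, so the whole sequence converges there.
\findem

\section{Proof that every look-ahead occurs}
\label{converse}

\subsection{Partial autocorrelations}

We recall some classical facts, namely the Szeg\H{o} recursion and the theorems of Verblunsky and Geronimus \citep[Chapters 1 to 3]{Simon}. A real stationary sequence with covariances $r_k$ and nonsingular covariance matrices has partial autocorrelations $\alpha_0,\alpha_1,\ldots\in(-1,1)$, where $\alpha_k$ corresponds to the lag $k+1$. Any $r_0>0$ and any such sequence $(\alpha_k)$ occur, and $r_0,\alpha_0,\dots,\alpha_{k-1}$ determine $r_1,\dots,r_k$. For $0<z<1$, there are numbers $f_k\in(-1,1)$ such that
\begin{equation}
\label{schur}
\Phi(z):=r_0+2\sum_{k\ge1}r_kz^k=r_0\frac{1+zf_0}{1-zf_0},\qquad f_k=\frac{\alpha_k+zf_{k+1}}{1+\alpha_kzf_{k+1}}.
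\end{equation}
We use the parameters $v_0=r_0$ and $v_{k+1}=v_k(1+\alpha_k)/(1-\alpha_k)$, which form an arbitrary positive sequence. The best linear unbiased estimator of the mean from $m$ consecutive observations has variance $(\sum_{k<m}1/v_k)^{-1}$.

Let $w:[0,\infty)\to[1/M,M]$ be constant on each interval $[kh,(k+1)h)$. We denote by $Z^{h,w}$ the Gaussian model of mesh $h$ whose jumps have parameters $v_k=h\,w(kh)$. Then
\begin{equation}
\label{IZ}
I_{Z^{h,w}}(t)=\int_0^{h\lfloor t/h\rfloor}\frac{dx}{w(x)}.
\end{equation}
Let $V^{h,w}$ be the function on $[0,\infty)$ which interpolates linearly the variances of $Z^{h,w}$ at the grid points. The next lemma is a form of the classical link between the Schur algorithm and layered strings.

\begin{lemme}
\label{riccati}
For $\zeta>0$, the equation
\begin{equation}
\label{ric}
2g'=\zeta\,(g^2/w-w)\quad\text{a.e.}
\end{equation}
has a unique locally Lipschitz solution $g:[0,\infty)\to(0,\infty)$. It takes its values in $[1/M,M]$, and
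$$\int_0^\infty e^{-\zeta t}V^{h,w}(t)\,dt=\frac{g(0)}{\zeta^2}.$$
Moreover $V^{h,w}(t)\le CMt$, with an absolute constant $C$.
\end{lemme}

\demo
Take $z=e^{-\zeta h}$ in (\ref{schur}) and write $w_k=w(kh)$. Define $g$ on $[kh,(k+1)h]$ by
$$\frac{g(x)-w_k}{g(x)+w_k}=e^{-\zeta((k+1)h-x)}f_k.$$
It is positive and solves (\ref{ric}) there. The recursion in (\ref{schur}) reads
$$w_k\frac{1+f_k}{1-f_k}=w_{k+1}\frac{1+zf_{k+1}}{1-zf_{k+1}},$$
so the definitions agree at the grid points. Also $g(0)=\Phi(z)/h$.

A solution which exceeds $M$ at some point blows up in finite time, since $2g'\ge\zeta(g^2/M-M)$. So every positive global solution is at most $M$. It is also at least $1/M$, since $1/g$ solves (\ref{ric}) with $1/w$ in place of $w$. The difference $\Delta$ of two such solutions $g_1,g_2$ satisfies $2\Delta'=\zeta(g_1+g_2)\Delta/w$. As it is bounded, it vanishes.

Extended by $0$ to negative times, $V^{h,w}$ has second derivative $h^{-1}(r_0\delta_0+2\sum_{k\ge1}r_k\delta_{kh})$. This gives its Laplace transform. Finally, the Fej\'er kernel of order $m$ is bounded by an absolute constant times the Poisson kernel at $e^{-1/m}$. Integrating against the spectral measure of the jumps, we get $V^{h,w}(mh)\le Cm\,\Phi(e^{-1/m})\le CMmh$.
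\findem

\begin{lemme}
\label{homog}
Let $w$ and $w_N$ be functions as above, with meshes $h$ and $\eta_N\to0$ and a common bound $M$. Let $a$ be a $C^1$ function with $a(0)=0$ and $a'\ge1$. Suppose that, for all $t$,
\begin{equation}
\label{weak}
\int_0^tw_N\longrightarrow\int_0^{a(t)}w\qquad\text{and}\qquad\int_0^t\frac1{w_N}\longrightarrow\int_0^{a(t)}\frac1w.
\end{equation}
Then $Z^{\eta_N,w_N}$ converges in law to a Gaussian model $Y$ of mesh $0$, with $\|Y_t\|^2=V^{h,w}(t)$ for $t\ge0$.
\end{lemme}

\demo
Fix $\zeta>0$. The solutions $g_N$ attached to the $w_N$ take values in $[1/M,M]$ and are uniformly Lipschitz. By (\ref{weak}), any locally uniform limit point $\tilde g$ satisfies
$$2\tilde g'=\zeta a'\big(\tilde g^2/(w\circ a)-w\circ a\big).$$
So $\tilde g\circ a^{-1}$ solves (\ref{ric}) and equals $g$. Hence $g_N(0)\to g(0)$.

The bound $V^{\eta_N,w_N}(t)\le CMt$ and Kolmogorov's criterion show that the processes are tight, with continuous limit points. Each limit point is a Gaussian model of mesh $0$. Its variance function has the same Laplace transform as $V^{h,w}$, and so equals $V^{h,w}$.
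\findem

\subsection{Application to the proof of Theorem \ref{main} c)}

Call $\ell$ \emph{smooth} if it is $C^1$ on $[0,\infty)$, with $\ell(0)=0$ and $\ell'$ nonnegative and bounded.

\medskip
\noindent\emph{Step 1: piecewise linear variance and smooth $\ell$.} Let $h$ and $w$ be given. Lemma \ref{homog}, with $\eta_N=h/N$, $w_N=w$ and $a(t)=t$, provides a Gaussian model $Y$ of mesh $0$ with variance function $V^{h,w}$. By Lemma \ref{riccati}, $V^{h/N,w}=V^{h,w}$, so $Z^{h/N,w}$ has the law of $Y$ sampled on the grid of mesh $h/N$. By (\ref{IZ}) and the continuity of $Y$ in $L^2$,
$$I_Y(t)=\int_0^t\frac{dx}{w(x)}.$$
Since also $\|Y_t\|^2\le CMt$, Proposition \ref{fisher} applies to $Y$.

Let $\ell$ be smooth and $a(t)=t+2\ell(t)$. Define a bounded continuous function $\rho\ge1$ by $\rho+1/\rho=2a'$. With $\eta_N=1/N$, put
$$w_N(x)=w(a(k\eta_N))\,\rho(k\eta_N)^{(-1)^k}\quad\text{for }k\eta_N\le x<(k+1)\eta_N.$$
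Convergence of Riemann sums gives (\ref{weak}). Thus $Z^{\eta_N,w_N}\to Y$ in law, and $I_{Z^{\eta_N,w_N}}(t)\to I_Y(t+2\ell(t))$ by (\ref{IZ}). A subsequence has a look-ahead, by Theorem \ref{main} a). By Proposition \ref{fisher}, this look-ahead equals $\ell$ almost everywhere.

\medskip
\noindent\emph{Step 2: approximation of a general $X$.} We first note that
\begin{equation}
\label{sud}
\liminf_{h\downarrow0}\|X_h\|^2\log(1/h)=0.
\end{equation}
Otherwise, for some $c>0$ and all large $m$, the variables $X_{k/m^2}$, $0\le k\le m$, would be at mutual distances at least $c/\sqrt{\log m}$. Sudakov's minoration \citep[Section 3.3]{LT} would then keep $\E[\sup_{[0,1/m]}X]$ away from $0$. This is impossible for a continuous Gaussian process with $X_0=0$. From now on, $h\to0$ along a sequence which realizes (\ref{sud}).

Let $B$ be a Brownian motion independent of $X$. The increments of $X+\sqrt hB$ on the grid $h\Z$ have nonsingular covariance matrices. Keep their parameters $v_k$ for $k\le\lceil h^{-2}\rceil$, and make the sequence constant afterwards. This defines a function $w$ bounded away from $0$ and $\infty$, a model $Z=Z^{h,w}$, and a model $Y^h$ as in Step 1.

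At the grid points of $[-1/(2h),1/(2h)]$, both $Z$ and $Y^h$ have the law of $X+\sqrt hB$. Inside each cell of the grid, the increments of $Y^h$ are those of a Brownian motion with total variance $\|X_h\|^2+h^2$. By (\ref{sud}) and a union bound, the largest oscillation of $Y^h$ over the cells which meet a given compact interval tends to $0$ in probability. Hence $Y^h\to X$ in law.

For a Gaussian model $Y$ of mesh $0$, let $\delta_Y(t,l,s)$ be the distance from $Y_s$ to the span of the $Y_u$, $-l\le u\le t+l$. We claim that
\begin{equation}
\label{cvdelta}
\delta_{Y^h}(t,l,s)\to\delta_X(t,l,s)\quad\text{if }l<\infty\text{ and }t+2l\text{ is regular}.
\end{equation}
The upper bound follows from the convergence of the covariances. For the lower bound, observe that $Z_v=0$ for $0\le v<h$, and that the mean of $\|Z_{s+v}-Z_{s'+v}\|^2$ over $v\in[0,h)$ is $V^{h,w}(|s-s'|)$. Therefore
$$\Big\|\sum_jc_jY^h_{s_j}\Big\|^2=\frac1h\int_0^h\Big\|\sum_jc_jZ_{s_j+v}\Big\|^2dv.$$
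Each $Z_{s_j+v}$ is the value of $Z$ at a grid point within distance $h$ of $s_j$, and removing the independent term $\sqrt hB$ decreases the norm. So, for small $h$,
$$\delta_{Y^h}(t,l,s)\ge\inf_{|s'-s|\le h}\delta_X(t,l+h,s'),$$
and (\ref{cvdelta}) follows.

\medskip
\noindent\emph{Step 3: conclusion.} Given $\ell$, choose smooth functions $\ell_k$ which converge to $\ell$ almost everywhere. For almost every $t$ and every $s$, we have three convergences: \\
- $\delta_X(t,\ell_k(t),s)\to\delta_X(t,\ell(t),s)$ as $k\to\infty$, by the continuity of $\Pi_{t,l}$; \\
- $\delta_{Y^h}(t,\ell_k(t),s)\to\delta_X(t,\ell_k(t),s)$ as $h\to0$, for each $k$, by (\ref{cvdelta}); \\
- for each $h$ and $k$, the prediction errors of the models built in Step 1 converge to $\delta_{Y^h}(t,\ell_k(t),s)$.

Convergence in law is metrizable, and so is local convergence in measure in $t$ for all rational $s$. A diagonal choice thus gives a sequence $(X^n)_n$ satisfying (A), such that $d_n(\cdot,s)\to\delta_X(\cdot,\ell(\cdot),s)$ locally in measure for each rational $s$. Along a subsequence, the convergence holds for almost every $t$ and all rational $s$. It extends to all real $s$ by (\ref{L2}). This is (\ref{la}), and Theorem \ref{main} is proved.
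\findem

\section{Applications}
\label{appl}

\subsection{Application to partial sums}

Let $(\xi_k)_{k\in\Z}$ be a real centred stationary Gaussian sequence, and define $S_0=0$ and $S_k-S_{k-1}=\xi_k$. Throughout this subsection, we assume that $\sigma_n^2=\Var S_n$ is regularly varying with index $2H$, where $0<H<1$. Then the processes $X^n_t=S_{\lfloor nt\rfloor}/\sigma_n$ satisfy (A), and $X$ is the standard fractional Brownian motion of index $H$ \citep[Lemma 5.1]{Taqqu}. For this process, by \citet{NVV},
$$I_X(t)=\frac{t^{2-2H}}{\kappa_H},\qquad\kappa_H=2H(1-H)(3-2H)\,\mathrm{B}(H+\tfrac12,2-2H),$$
where $\mathrm B$ is the Beta function. In particular $\kappa_{1/2}=1$.

Let $e_n$ be the efficiency of the sample mean, that is, the variance of the best linear unbiased estimator of the mean from $n$ observations, divided by $\sigma_n^2/n^2$.

\begin{theo}
\label{sums}
Under these assumptions, $\Gamma_n(\gamma)$ converges for every reward $\gamma$ if and only if $e_n$ has a limit $e_\infty$. In that case $0\le e_\infty\le\kappa_H$, and the limit is $\Gamma^\ell(\gamma)$ with
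$$\ell(t)=ct,\qquad(1+2c)^{2-2H}=\kappa_H/e_\infty,\qquad c\in[0,\infty].$$
The limit is $\Gamma(\gamma)$ for every $\gamma$ if and only if $e_\infty=\kappa_H$.
\end{theo}

\demo
With $m=\lfloor nt\rfloor$, we have
\begin{equation}
\label{Ie}
I_{X^n}(t)=\frac{\sigma_n^2}{n^2}\,\frac{m^2}{\sigma_m^2\,e_m}\sim\frac{t^{2-2H}}{e_m}.
\end{equation}
Along a subsequence with look-ahead $\ell$, Proposition \ref{fisher} therefore gives
\begin{equation}
\label{eff}
e_{\lfloor nt\rfloor}\to\kappa_H\,(1+2\ell(t)/t)^{2H-2}\quad\text{at each continuity point }t\text{ of }\ell.
\end{equation}
If $e_n\to e_\infty$, then every such $\ell$ is the one in the statement, and Theorem \ref{main} gives the convergence of the values. The last assertion follows from Theorem \ref{crit}.

Conversely, suppose that the values converge for every reward. Fix a look-ahead $\ell$ of one subsequence, and let $\ell_1$ be a look-ahead of any other. Then $\Gamma^\ell=\Gamma^{\ell_1}$. We claim that
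\begin{equation}
\label{same}
(t+\ell(t))\wedge T=(t+\ell_1(t))\wedge T\quad\text{for a.e. }t.
\end{equation}
If not, after exchanging the roles of $\ell$ and $\ell_1$ if necessary, there are $t<t'$ and $u$ such that (\ref{la}) holds at $t$ for $\ell$, and $t'+\ell_1(t')<u<(t+\ell(t))\wedge T$. Lemmas \ref{determ} and \ref{detect} then give a reward with $\Gamma^\ell(\gamma)>\Gamma^{\ell_1}(\gamma)$, a contradiction.

Suppose first that $\ell$ has a continuity point $t\le1$ with $t+\ell(t)<T$. By (\ref{same}), every $\ell_1$ is continuous at $t$ with the same value. By (\ref{eff}), the whole sequence $e_{\lfloor nt\rfloor}$ converges. Since $\lfloor nt\rfloor$ takes all positive integer values, $e_n$ converges.

Otherwise $t+\ell_1(t)\ge T$ for almost every $t\le1$ and every $\ell_1$. Proposition \ref{fisher} and monotonicity then give $\liminf_nI_{X^n}(t)\ge I_X(T)$ for all $t\in(0,1]$. By (\ref{Ie}), $\limsup_ne_n\le t^{2-2H}/I_X(T)$ for all such $t$, so $e_n\to0$.
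\findem

The variance of the best estimator is a Christoffel function. Its asymptotics were found by \citet{Adenstedt} for a class of spectral densities with power behaviour at the origin. Relation (\ref{eff}) is a probabilistic counterpart of the scaling limit of Christoffel--Darboux kernels in \citet[Theorem 1.13]{ELW}. We now give two cases where the limit can be read from the spectrum.

\begin{coro}
\label{spec}
Suppose that $(\xi_k)$ has a spectral density $f$ on $[-\pi,\pi]$ which is regularly varying at $0$ with index $1-2H$. \\
a) If $\log f$ is integrable, then $\Gamma_n(\gamma)\to\Gamma(\gamma)$ for every reward. \\
b) Let $0<\lambda_0<\pi$. Suppose that $f$ is positive almost everywhere on $[-\lambda_0,\lambda_0]$ and vanishes outside, and that $|\lambda|^{2H-1}f(\lambda)$ extends to a positive continuous function near $0$. Then $\Gamma_n(\gamma)\to\Gamma^\ell(\gamma)$ for every reward, with $\ell(t)=ct$ and $1+2c=1/\sin(\lambda_0/2)$.
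\end{coro}

\demo
We use Potter's bounds \citep[Theorem 1.5.6]{BGT}. They imply the classical relation $\sigma_n^2\sim C_H\,nf(1/n)$, where $C_H>0$ depends only on $H$.

a) Let $\xi_k=\sum_{j\ge0}a_j\varepsilon_{k-j}$ be the Wold representation, with standard innovations and $a_0>0$. Put $b_k=a_0+\dots+a_k$. Then
$$s_m^2:=\sum_{k<m}b_k^2=\Var(S_m\,|\,\xi_j,\ j\le0)\le\sigma_m^2.$$
Take $r=e^{-1/m}$, and let $p_r$ be the Poisson kernel normalized as a probability density. Szeg\H{o}'s formula reads
$$\sum_ja_jr^j=\sqrt{2\pi}\,\exp\Big(\frac12\int p_r\log f\Big).$$
We have $p_r(\lambda)\le Cm/(1+m^2\lambda^2)$. For large $m$, Potter's bounds give $|\log f(\lambda)-\log f(1/m)|\le C(1+|\log(m|\lambda|)|)$ on a fixed neighbourhood of $0$. The complement of this neighbourhood contributes $O(m^{-1}\log m)$ to $\int p_r\,|\log f-\log f(1/m)|$. So this integral is bounded, and for some $c_0>0$ and all large $m$,
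$$\sum_kb_kr^k=\frac1{1-r}\sum_ja_jr^j\ge c_0\,\sigma_m\sqrt m.$$
Apply the Cauchy--Schwarz inequality on $[0,Km)$ and on the following blocks of length $m$. Since $\sigma_{jm}\le j\sigma_m$,
$$\sum_kb_kr^k\le\sqrt{Km}\,s_{Km}+\sigma_m\sqrt m\sum_{j\ge K}(j+1)e^{-j}.$$
For a large fixed $K$, it follows that $s_{Km}\ge c_0\sigma_m/(2\sqrt K)$. By monotonicity of $s_m$ and regular variation, $\liminf_ms_m/\sigma_m>0$. Since $\Var(X^n_u|\F^n_t)\ge s^2_{\lfloor nu\rfloor-\lfloor nt\rfloor}/\sigma_n^2$, condition ii) of Theorem \ref{crit} holds.

b) Let $f^*$ be equal to $f$ near $0$ and to $1$ elsewhere. It gives the same asymptotics for $\sigma_n$, and its efficiency tends to $\kappa_H$ by a) and Theorem \ref{sums}. Theorem 1.1 of \citet{DT} applies to both $f$ and $f^*$. It states that the variance of the best estimator is asymptotic to $C'(n\omega)^{2H-2}$. Here $C'$ depends only on the behaviour of the density at $0$, and $\omega$ is the equilibrium density, at the point $1$, of the support of the spectral measure on the unit circle. For the whole circle $\omega=1/(2\pi)$, and for the arc $\{e^{i\lambda}:|\lambda|\le\lambda_0\}$ it is $1/(2\pi\sin(\lambda_0/2))$. Hence $e_n\to\kappa_H\sin(\lambda_0/2)^{2-2H}$, and Theorem \ref{sums} applies.
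\findem

Part a) covers fractional Gaussian noise and the stationary invertible Gaussian ARMA and FARIMA sequences. Part b), with $\lambda_0=\pi/3$ and $f$ constant on its support, is the example of the introduction.

\begin{rem}
A positive one-step prediction error is not enough for the convergence to $\Gamma$. Take the sequence with parameters $v_k=\exp(\sin k^{1/3})$. Then $\alpha_k=O(k^{-2/3})$, so its one-step prediction variance $r_0\prod_k(1-\alpha_k^2)$ is positive. The Ces\`aro means of $v_k$ and of $1/v_k$ both tend to $\mu=(2\pi)^{-1}\int_0^{2\pi}e^{\sin x}dx>1$. Lemma \ref{homog}, with $w=1$ and $a(t)=\mu t$, shows that $S_{\lfloor nt\rfloor}/\sqrt n$ converges to a standard Brownian motion. But $e_n\to1/\mu$, so the look-ahead is $\ell(t)=(\mu-1)t/2$.
\end{rem}

\subsection{Application to financial models}

Let $X$ be a standard Brownian motion and $K,r,\sigma>0$. In the Black--Scholes model $\Sigma_t=K\exp(\sigma X_t+(r-\sigma^2/2)t)$, the price of the at-the-money American put is $\Gamma(\gamma_0)$, where
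$$\gamma_0(t,x)=Ke^{-rt}\big(1-e^{\sigma x+(r-\sigma^2/2)t}\big)^+.$$
Replacing $X$ by $X^n$ gives a model with correlated Gaussian log-returns, in which $\Gamma_n(\gamma_0)$ is the holder's best expected discounted payoff. This one reward decides the convergence for all the others.

\begin{prop}
Assume (A), with $X$ a standard Brownian motion. Then $\Gamma_n(\gamma_0)\to\Gamma(\gamma_0)$ if and only if the equivalent conditions of Theorem \ref{crit} hold. For the partial sums of Theorem \ref{sums} with $H=1/2$, this happens if and only if $e_n\to1$.
\end{prop}

\demo
Only the necessity needs a proof. If the conditions fail, Theorem \ref{main} gives a subsequence with a look-ahead $\ell$ which does not vanish identically on $(0,T)$. Since $\ell$ is nondecreasing, there is $t_1\in(0,T)$ with $t_1+\ell(t_1)\ge T$.

The optimal time for $\Gamma(\gamma_0)$ is $\tau^*=\inf\{t:\Sigma_t\le b(t)\}\wedge T$, where $b$ is continuous on $[0,T]$, $b<K$ on $[0,T)$ and $b(T)=K$ \citep[Section 25]{PS}. The event
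$$\Lambda=\{\Sigma_t>b(t)\text{ for all }t\in[0,T]\}\cap\{\Sigma_{t_1}<K\}$$
corresponds to a nonempty open set of paths, so it has positive probability. It belongs to $\G^\ell_{t_1}$. On $\Lambda$ we have $\tau^*=T$ and the put pays nothing, whereas exercise at $t_1$ pays a positive amount. The time equal to $t_1$ on $\Lambda$ and to $\tau^*$ elsewhere is a $\G^\ell$ stopping time. Hence, along the subsequence, $\Gamma_n(\gamma_0)\to\Gamma^\ell(\gamma_0)>\Gamma(\gamma_0)$.
\findem

\end{document}
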